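# Negative Correlation and the Limit Cycles of AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal AdaBoost does not always converge to a cycle. Yet it often does, and on several natural data sets its edge has been seen to settle at $\frac{\sqrt5-1}{2}$. We identify a mechanism that produces such cycles in any dimension. When the mistakes of the weak classifiers in use are negatively correlated, the steps of AdaBoost obey an averaging rule that generalizes the Farey mediant. The normalized classifier then converges, and in the absence of asymptotic ties the weights converge exponentially to a cycle. If the limit is an unweighted vote of $N$ classifiers, such ties are impossible. The classifiers are eventually selected in a fixed cyclic order, and the edge tends to the root in $(0,1)$ of $(1-r)^k(1+r)^{N-k}=1$, where $k$ is the largest number of them that misclassify one point. The golden edge is the case $k/N=1/3$. We prove that this happens on random data. In particular, on $O(N^{5/2}\log N)$ random examples of the $N$-bit majority function, AdaBoost with coordinate stumps converges with high probability to an $N$-cycle of maximum margin.

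## 1 Introduction

AdaBoost, due to Freund and Schapire [6], builds a weighted vote of weak classifiers by repeatedly reweighting its training data. The reweighting is a dynamical system on the probability simplex, and its long-run behavior decides which vote is produced.

Rudin, Daubechies, and Schapire [9] found that this system often approaches a cycle. They solved the case of three points, where the edge tends to $\frac{\sqrt5-1}{2}$, and used cycles to show that AdaBoost can miss the maximum margin. They later asked whether it always cycles [11]. Belanich and Ortiz [2] proved convergence of time averages under conditions that include an absence of ties. In 2026 Wang [16] answered the cycling question negatively.

This leaves the cycles that do occur unexplained. Snedeker [14] observed the golden edge on *Iris* and on samples from four other data sets, and connected it to the Farey map. He suggested that most or all cycling is governed by a *periodic learning condition* $\nabla$, which forbids a point from being misclassified twice in a row. Proofs that AdaBoost actually reaches a cycle have, as far as we know, been confined to special small matrices and to classifiers with disjoint mistakes [2, 9].

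We show that the mistakes need not be disjoint. It is enough that two classifiers err together less often than independent ones would. Theorem 9 derives cycling from this condition for any number of points and classifiers. Theorem 10 gives hypotheses on the data alone under which every run cycles. Theorems 11 and 12 treat random data, and they assume nothing about the trajectory when the label is a majority vote. The resulting cycles have arbitrarily long periods and can violate $\nabla$ at every iteration.

Our approach is to replace the Farey map by an averaging identity and then apply a maximum principle to the classifier that has waited longest. The outcome matches an informal picture of Breiman [3], in which a selected classifier jumps to the top of a heap and sinks until it is selected again. There is a linear analogue in the theory of switched servers, where contraction yields periodicity [4] and one switching rule is known to lead to cyclic service [12]. The relation between a constant edge and the margin is due to [8, 10], and [10] shows that on a cycle with constant edge all support vectors are misclassified equally often. Our contribution is the convergence to such cycles.

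## 2 Preliminaries

The data set has points $(x_i,y_i)$ for $1\le i\le n$, with $y_i=\pm1$. Each classifier $h_j$ in a finite class $\mathcal H$ has a **mistake dichotomy** $\eta_j(i)=y_ih_j(x_i)$, and we write $\eta(i)=(\eta_j(i))_j$. A **weight vector** $w$ is a probability distribution on the points, so each $\eta_j$ is a random variable. The **edge** of $j$ is $\mathbb E_w\eta_j$, and its **error** is $(1-\mathbb E_w\eta_j)/2$.

**Definition 1 (tilt).** For a real vector $\beta$ indexed by the classifiers, the **tilt** $w^\beta$ is the weight vector proportional to $w(i)e^{-\beta\cdot\eta(i)}$.

Differentiation gives
$$\frac{\partial}{\partial\beta_l}\mathbb E_{w^\beta}\eta_j=-\operatorname{Cov}_{w^\beta}(\eta_j,\eta_l).\tag{1}$$

> **Algorithm: Optimal AdaBoost.** Start from a positive weight vector $w_0$ and $\beta_0=0$. For $t=0,1,\dots$:
> 1. Select a classifier $j_t$ of largest edge $r_t$ under $w_t=w_0^{\beta_t}$.
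> 2. Obtain $\beta_{t+1}$ by adding the **step** $\alpha_t=\operatorname{artanh}r_t$ to coordinate $j_t$ of $\beta_t$.

All our results allow ties to be broken arbitrarily. As in [9], the update can be written
$$w_{t+1}(i)=\frac{w_t(i)}{1+r_t\eta_{j_t}(i)}.\tag{2}$$
In particular $j_t$ has edge $0$ under $w_{t+1}$.

The **margin** of a probability vector $\lambda$ on the classifiers is $\min_i\lambda\cdot\eta(i)$. We make the usual assumptions that the maximum margin $\rho$ is positive and that no classifier is correct on every point. Then $\alpha_t\ge r_t\ge\rho$ and $j_{t+1}\ne j_t$. The **loss** $\sum_iw_0(i)e^{-\beta_t\cdot\eta(i)}$ is multiplied by $\sqrt{1-r_t^2}$ at iteration $t$, so it decays exponentially. The steps are also bounded above (compare [2]).

**Lemma 2.** *For $t\ge|\mathcal H|$, every classifier has error at least $2^{-|\mathcal H|}$ under $w_t$.*

*Proof.* By (2), an update multiplies each weight by at least $\frac12$. Some classifier is selected at two times $s<s'$ in $[t-|\mathcal H|,t]$. Its error at time $s+1$ is $\frac12$, so the least error at time $s'$ is at least $2^{-(s'-s)}$. The least error at time $t$ is therefore at least $2^{-(t-s)}$. ∎

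**Definition 3 (committee).** The **committee** of a run is the set of classifiers selected infinitely often. The run has **no ties** if, for all large $t$, the largest edge in the committee exceeds the second largest by a fixed positive amount. It **converges exponentially to a $p$-cycle** if $\|w_t-\hat w_{t\bmod p}\|=O(q^t)$ for some $q<1$ and weight vectors $\hat w_0,\dots,\hat w_{p-1}$.

Having no ties is a version of the assumption in [2]. The following is our replacement for $\nabla$.

**Definition 4 (negative correlation).** A run satisfies the **negative correlation condition**, or $\nabla^-$, if there are $\delta>0$ and $t_0$ such that
$$\operatorname{Cov}_w(\eta_j,\eta_l)\le-\delta$$
for all distinct committee members $j,l$ and every $w\propto w_s^{1-\theta}w_t^{\theta}$ with $s,t\ge t_0$ and $0\le\theta\le1$.

These weight vectors are the tilts of $w_0$ along the segment from $\beta_s$ to $\beta_t$.

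**Remark 5.** If $P_{\pm\pm}$ is the joint law of two signs, their covariance is $4(P_{++}P_{--}-P_{+-}P_{-+})$. It is negative exactly when the **odds ratio** $P_{++}P_{--}/(P_{+-}P_{-+})$ is less than $1$. Condition $\nabla$ asks for odds ratio $0$ between consecutive classifiers. Condition $\nabla^-$ asks for odds ratio less than $1$ between all members.

## 3 A first look at averaging

Take three points and three classifiers, each wrong on a different single point. Up to normalization, AdaBoost replaces the smallest weight by the sum of the other two. If the initial weights are $z_0\le z_1\le z_2$, then
$$z_{t+3}=z_{t+1}+z_{t+2},\qquad e^{2\alpha_t}=z_{t+3}/z_t.$$
For $t\ge1$ this gives $r_{t+1}=1/(1+r_t)$, the inverse Farey branch of [9, 14].

That formula is lost once mistakes overlap, but one consequence of it survives. For $t\ge3$,
$$e^{2\alpha_t}=\frac{z_{t+1}+z_{t+2}}{z_{t-2}+z_{t-1}}\quad\text{is the mediant of}\quad e^{2\alpha_{t-2}}=\frac{z_{t+1}}{z_{t-2}}\quad\text{and}\quad e^{2\alpha_{t-1}}=\frac{z_{t+2}}{z_{t-1}}.$$
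So each step lies between the two before it.

Suppose that averaging of this kind drives the edge to a constant $r$. By (2), a point misclassified $k$ times in every $N$ iterations returns to its weight only if
$$(1-r)^k(1+r)^{N-k}=1.\tag{3}$$

**Proposition 6.** *For $1\le k\le N$, equation (3) has a root in $(0,1)$ if and only if $k<N/2$. The root is unique, and we denote it by $r_{k/N}$.*

*Proof.* The logarithm of the left side is strictly concave. It vanishes at $0$ with slope $N-2k$, and it tends to $-\infty$ at $1$. ∎

For example, $r_{1/3}=\frac{\sqrt5-1}{2}$ and $r_{2/5}\approx0.389$. The value $r_{1/4}\approx0.839$ is the tribonacci constant minus $1$, a cubic irrational.

## 4 How negative correlation induces cycles

Consider a run that satisfies $\nabla^-$, with committee $\{1,\dots,N\}$. We discard the iterations up to the last selection outside the committee and restart the clock. Thus $\beta_t\in\mathbb R^N$. Constants in $O(\cdot)$ may depend on the run, but not on any time index.

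**Proposition 7** (proof in Appendix A). *The vector $\beta_t/\|\beta_t\|_1$ converges to a vector $\lambda$ with positive rational entries, and $v_t=\beta_t-\|\beta_t\|_1\lambda$ is bounded.*

We call $\lambda$ the **limit vote**. The points that minimize $\lambda\cdot\eta(i)$ form the **core**, and $\mu$ denotes $w_0$ conditioned on the core. Let
$$g_j(t)=\operatorname{artanh}\mathbb E_{w_t}\eta_j$$
be the step that member $j$ would take if it were selected at time $t$. The next identity generalizes the mediant.

**Proposition 8.** *There is $q<1$ such that $w_t=\mu^{v_t}+O(q^t)$ and the following holds. For all large $s\le t$ and every member $j$, with $d=\beta_t-\beta_s$,*
$$g_j(t)-g_j(s)=\sum_{l\ne j}A_ld_l-d_j+O(q^s),\tag{4}$$
*where the coefficients $A_l=A_l(j,s,t)$ satisfy $A_l\ge\delta/2$ and $\sum_{l\ne j}A_l\lambda_l=\lambda_j$.*

*Proof.* A point $\beta$ of the segment $[\beta_s,\beta_t]$ has the form $c\lambda+v$, with $c\ge\rho s$ and $v$ bounded. Hence $w_0^\beta$ gives weight $O(q^s)$ to the complement of the core, for some $q<1$. Its conditional law on the core is $\mu^\beta=\mu^v$. For large $s$, distinct members therefore have covariance at most $-\delta/2$ under $\mu^\beta$.

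Put $G_j(\beta)=\operatorname{artanh}\mathbb E_{\mu^\beta}\eta_j$. The covariance bounds keep all variances away from $0$, and so keep all edges away from $\pm1$. Thus $g_j(t)=G_j(\beta_t)+O(q^t)$. By (1),
$$\partial_lG_j=-\frac{\operatorname{Cov}_{\mu^\beta}(\eta_j,\eta_l)}{\operatorname{Var}_{\mu^\beta}(\eta_j)}.$$
This equals $-1$ for $l=j$, and it is at least $\delta/2$ on the segment for $l\ne j$. Also $\sum_l\lambda_l\partial_lG_j=0$, because $G_j$ is constant in the direction $\lambda$. Take $A_l$ to be the mean of $\partial_lG_j$ over the segment. ∎

We can now state the main theorem.

**Theorem 9** (proof in Appendix A). *Suppose that a run of Optimal AdaBoost satisfies $\nabla^-$.*

*(a) If the run has no ties, then its selections are eventually periodic and it converges exponentially to a cycle.*

*(b) Suppose the limit vote is uniform, and let $k$ be the largest number of members that misclassify one point. Then, with no assumption on ties, the $N$ members are eventually selected once each in a fixed cyclic order. The run converges exponentially to an $N$-cycle, its edge converges to $r_{k/N}$, and its margin converges to $1-2k/N$.*

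The idea behind (b) is as follows. By (4), the member that has waited longest is offered a weighted mean of what the other members have spent in the meantime. Each of them has taken at least one step, so up to a vanishing error the next step is at least the smallest recent step. It can be that small only if each of them has taken exactly one step, of that same size. The smallest steps of the run therefore force a cyclic order.

## 5 Cycling on deterministic and random data

Like $\nabla$, the condition $\nabla^-$ concerns a trajectory. We now derive it from the data. Write $M(i)=\{j:\eta_j(i)=-1\}$ for the **mistake set** of point $i$.

**Theorem 10** (proof in Appendix A). *Let $\mathcal H$ have $N$ classifiers, and let $k=\max_i|M(i)|$ satisfy $1\le k<N/2$. Let $S$ be the set of points with $|M(i)|=k$, and let $\mu$ be $w_0$ conditioned on $S$. Assume that:*

1. *Any two classifiers have negative covariance under every tilt of $\mu$.*
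2. *Every mistake set is contained in the mistake set of a point of $S$.*
3. *For every nonempty set $J$ of classifiers, some point is misclassified by more than half of $J$ or by $k$ members of $J$.*

*Then every run has committee $\mathcal H$, satisfies $\nabla^-$, and has a uniform limit vote, so Theorem 9(b) applies. The limiting margin $1-2k/N$ is the maximum margin. Runs started from tilts of $w_0$ that end in the same cyclic order have the same limit cycle.*

Condition 1 is a strict form of the *Rayleigh condition* of combinatorics [15]. Conditions 2 and 3 are automatic if every $k$-set is a mistake set.

Suppose moreover that all $k$-sets carry the same initial weight. The odds ratio of $j$ and $l$ under $\mu^\beta$ is then $e_ke_{k-2}/e_{k-1}^2$. Here $e_0,e_1,\dots$ are the elementary symmetric polynomials in the numbers $e^{2\beta_m}$ with $m\ne j,l$, and $e_{-1}=0$. Newton's inequalities imply that $me_m/e_{m-1}$ is nonincreasing, so
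$$e_ke_{k-2}/e_{k-1}^2\le1-1/k.\tag{5}$$
Condition 1 therefore holds for these weights and all nearby ones. In particular every $r_{k/N}$ occurs as a limiting edge.

When $k=1$ there is no restriction on the weights, and we recover the known case of disjoint mistakes. This case covers any run, on any data, whose committee has three members. Indeed, some vote $\beta\ge0$ of the three is correct everywhere. A common mistake of members $1$ and $2$ would force $\beta_3>\beta_1+\beta_2$, making member $3$ perfect.

In the next two theorems the $n$ points are independent, $w_0$ is uniform, and $0<\tau<1$. The first places the committee inside a large class.

**Theorem 11** (proof in Appendix A). *Let $N=2k+1\ge3$ and $0<\kappa\le1$. Suppose that $f_1,\dots,f_N\in\mathcal H$ are independent uniform signs under the input distribution, and that the label is their majority. Suppose that every $h\in\mathcal H$ other than the $\pm f_j$ satisfies*
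$$\mathbb E[h\mid f_1,\dots,f_N]=c_0+\sum_{j=1}^Nc_jf_j\quad\text{with}\quad\sum_{j=1}^N|c_j|\le1-\kappa.$$
*Let $n\ge C\,2^NN^5\kappa^{-2}\log(|\mathcal H|/\tau)$, where $C$ is an absolute constant. Then with probability at least $1-\tau$, every run selects only the $f_j$ and converges exponentially to an $N$-cycle with edge $r_{k/N}$ and maximum margin.*

Decision stumps on uniform inputs from $\{\pm1\}^d$ satisfy the hypothesis with $\kappa=1$ when the $f_j$ are coordinates. Hence $O(\log d)$ examples of the majority of three coordinates, a standard test case [13], lead to the golden edge with high probability.

Decision trees of depth $D$ satisfy it with $\kappa=2^{-D}$ when the $f_j$ are parities of disjoint blocks of $D$ coordinates. A leaf is independent of the $f_j$ unless its path reads a whole block, and this must be the block of the root. So at most one $c_j$ with $j\ge1$ is nonzero. It is a multiple of $2^{-D}$, and it is $\pm1$ only for $h=\pm f_j$.

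The sample in Theorem 11 contains every possible mistake set. The last theorem uses a polynomial sample, which for large $N$ sees a vanishing fraction of them.

**Theorem 12** (proof in Appendix A). *Fix $W\ge1$. Let $b\in\{1,\dots,W\}^N$ have an odd sum and at least $N/W$ entries equal to $1$. Label uniform points of $\{\pm1\}^N$ by $\operatorname{sign}(b\cdot x)$, and let $\mathcal H$ consist of the coordinates and their negations. There is $C=C(W)$ such that, if*
$$N\ge C\qquad\text{and}\qquad n\ge CN^{5/2}\log(N/\tau),$$
*then the following holds with probability at least $1-\tau$. Every run has the $N$ coordinates as its committee, satisfies $\nabla^-$, and has limit vote $b/\|b\|_1$, which is of maximum margin. Every run with no ties converges exponentially to a cycle.*

*For the majority function, where $W=1$ and $N=2k+1$, every run converges exponentially to an $N$-cycle with edge $r_{k/N}$. In this case any odd $N\ge3$ is allowed.*

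## 6 Discussion

The golden cycle belongs to a family with one edge value for every rational number in $(0,\frac12)$. Within this family the limiting edge depends on the data only through $k/N$. This shows how unrelated data sets, or different samples from one source, can have exactly the same limiting edge.

The results also bear on the suggestion in [14] that $\nabla$ governs cycling. For $N\ge5$, any two members in Theorem 11 share a mistake, so $\nabla$ fails at every iteration of a run that cycles. What extends from the Farey case is its negative correlation and the averaging that follows from it.

We do not claim that $\nabla^-$ is necessary for cycling, and we have not checked it on the data sets of [14]. For unequal votes we have not removed the assumption of no ties. Related polling systems have aperiodic orbits at exceptional parameters [7], so some assumption may be needed there. Appendix B shows that the correlations in Theorem 9(b) cannot merely be nonpositive.

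## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.

[2] J. Belanich and L. E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108.

[3] L. Breiman. Some infinity theory for predictor ensembles. Technical report, University of California, Berkeley, 2000.

[4] C. Chase, J. Serrano, and P. Ramadge. Periodicity and chaos from switched flow systems. *IEEE Transactions on Automatic Control* 38, 1993.

[5] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming* 1, 1971.

[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 1997.

[7] I. M. MacPhee, M. V. Menshikov, S. Popov, and S. Volkov. Periodicity in the transient regime of exhaustive polling systems. *Annals of Applied Probability* 16, 2006.

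[8] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *JMLR* 6, 2005.

[9] C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR* 5, 2004.

[10] C. Rudin, R. E. Schapire, and I. Daubechies. Analysis of boosting algorithms using the smooth margin function. *Annals of Statistics* 35, 2007.

[11] C. Rudin, R. E. Schapire, and I. Daubechies. Open problem: Does AdaBoost always cycle? *COLT*, 2012.

[12] A. V. Savkin and A. S. Matveev. A switched server system of order $n$ with all its trajectories converging to $(n-1)!$ limit cycles. *Automatica* 37, 2001.

[13] R. E. Schapire. Explaining AdaBoost. In *Empirical Inference*, Springer, 2013.

[14] C. Snedeker. Limit cycles of AdaBoost. arXiv:2209.06928, 2022.

[15] D. G. Wagner. Negatively correlated random variables and Mason's conjecture. arXiv:math/0602648.

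[16] E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.

## Appendix A. Proofs of the main results

### Proof of Proposition 7

Let $\lambda$ be a limit point of $\beta_t/\|\beta_t\|_1$. Pass to a subsequence along which this vector tends to $\lambda$ and $w_t$ tends to some $w$. Since $\|\beta_t\|_1\to\infty$, we have $w_t(i)/w_t(i')\to0$ whenever $\lambda\cdot\eta(i)>\lambda\cdot\eta(i')$. So $\lambda\cdot\eta$ is constant on the support of $w$.

The covariance matrix $\Sigma$ of $\eta$ under $w$ therefore satisfies $\Sigma\lambda=0$. Its off-diagonal entries are negative. If $u\ge0$ lies in $\ker\Sigma$ and $u_j=0$, then row $j$ of $\Sigma u=0$ forces $u=0$. Hence $\lambda$ is positive. For any $u\in\ker\Sigma$, the same observation applies to $u-\min_j(u_j/\lambda_j)\lambda$. Thus $\ker\Sigma=\mathbb R\lambda$.

Equivalently, the integer vectors $\eta(i)-\eta(i')$, with $i,i'$ in the support of $w$, span $\lambda^\perp$. So $\lambda$ is rational and is determined by that support. There are therefore finitely many limit points. By Lemma 2 the steps are bounded, so consecutive terms of $\beta_t/\|\beta_t\|_1$ differ by $o(1)$. It follows that the sequence converges.

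Suppose that $\|v_t\|\to\infty$ along a subsequence, and pass to a further subsequence with $w_t\to w$. For $i,i'$ in the support of $w$, the numbers $v_t\cdot(\eta(i)-\eta(i'))=\beta_t\cdot(\eta(i)-\eta(i'))$ converge. These differences span $\lambda^\perp$, and the entries of $v_t$ sum to $0$. So $v_t$ converges along the subsequence, a contradiction. ∎

### Proof of Theorem 9

If member $j$ is not selected in $[s,t)$, then (4) gives $g_j(t)-g_j(s)\ge\frac\delta2\rho(t-s)-O(1)$. The $g_j$ are bounded. So there is $K$ such that, late in the run, every $K$ consecutive selections include all members.

For a lag $p\ge1$ put
$$u_j(t)=\frac{(\beta_{t+p}-\beta_t)_j}{\lambda_j},\qquad I(t)=\Big[\min_ju_j(t),\ \max_ju_j(t)\Big].$$

**Lemma 13.** *Let $T$ be large.*

*(i) If $j_{s+p}=j_s$ for $T\le s<t$, then $I(t)$ lies within distance $O(q^T)$ of $I(T)$, uniformly in $p$ and $t$.*

*(ii) If $j_{s+p}=j_s$ for all $s\ge T$, then all $u_j(t)$ converge exponentially to a common limit, and the run converges exponentially to a $p$-cycle.*

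*Proof.* When $j_{s+p}=j_s=j$, only coordinate $j$ of $u$ changes, and it changes by $(g_j(s+p)-g_j(s))/\lambda_j$. By (4),
$$u_j(s+1)=\sum_{l\ne j}\pi_lu_l(s)+O(q^s),\qquad\pi_l=A_l\lambda_l/\lambda_j.$$
The $\pi_l$ sum to $1$, and each is at least $\pi_*=\frac\delta2\min_l\lambda_l$. Summing the errors proves (i).

For (ii), consider $K$ iterations starting at $s$, and first ignore the errors. All values stay in $I(s)$. The first value written is at distance at least $|I(s)|/2$ from one endpoint of $I(s)$. Consecutive selections differ, so each later value gives weight at least $\pi_*$ to the value written just before it. All $K$ values are therefore at distance at least $\pi_*^K|I(s)|/2$ from that endpoint. Every coordinate is rewritten during these iterations. Restoring the errors, we get
$$|I(s+K)|\le(1-\pi_*^K/2)\,|I(s)|+O(q^s).$$
Thus $|I(s)|$ decays exponentially, and (i) gives a common limit.

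It follows that $v_{t+p}-v_t$ is exponentially small. So $v_t$ converges exponentially along each residue class modulo $p$, and so does $w_t=\mu^{v_t}+O(q^t)$. ∎

**Part (a).** Let $\gamma>0$ be the eventual gap between the two largest edges. The two largest $g_j$ also differ by at least $\gamma$. Since $v_t$ is bounded, there are arbitrarily large $T$, each with a lag $p$, such that $|I(T)|<\gamma/4$.

Suppose that $j_{s+p}=j_s$ for $T\le s<t$. By (4) and Lemma 13(i), every member satisfies
$$|g_j(t+p)-g_j(t)|\le|I(t)|+O(q^t)<\gamma/2,$$
provided $T$ is large. Hence $j_{t+p}=j_t$. Induction and Lemma 13(ii) prove (a).

**Part (b).** Now $\sum_{l\ne j}A_l=1$ in (4). Let $a=\liminf_t\alpha_t>0$.

*Step 1: one round in cyclic order.* At time $t$, let $j$ be the member that has waited longest, and let $s-1$ be the time of its last selection. Then $g_j(s)=0$ and $t-s<K$. The vector $d=\beta_t-\beta_s$ has $d_j=0$. Every other member was selected in $[s,t)$, so $d_l\ge a-o(1)$ for $l\ne j$. By (4),
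$$\alpha_t-a\ \ge\ g_j(t)-a\ =\ \sum_{l\ne j}A_l(d_l-a)+o(1).$$

Choose times $t_m\to\infty$ with $\alpha_{t_m}\to a$. Since $A_l\ge\delta/2$, every $d_l$ with $l\ne j$ tends to $a$ along these times. Two selections of $l$ would give $d_l\ge2a-o(1)$. So for large $m$ each $l\ne j$ was selected exactly once.

The selections at times $t_m-N,\dots,t_m-1$ are therefore distinct, and the last $N-1$ of their steps tend to $a$. In particular $\alpha_{t_m-1}\to a$. Repeating the argument with the times $t_m-1$ shows that $\alpha_{t_m-N}\to a$ as well.

Hence, for each $\varepsilon>0$, there are arbitrarily large $T$ such that the selections at times $T,\dots,T+N-1$ are distinct and have steps in $[a-\varepsilon,a+\varepsilon]$.

*Step 2: the order persists.* Fix $\varepsilon$ with $(1-\delta/2)(a+2\varepsilon)<a-2\varepsilon$. Take a large $T$ as in Step 1, and let $p=N$.

Suppose that $j_{s+N}=j_s$ for $T\le s<t$. Then the selections at times $t,\dots,t+N-1$ are distinct. Their steps are the entries of $\beta_{t+N}-\beta_t$, which lie in $[a-2\varepsilon,a+2\varepsilon]$ by Lemma 13(i).

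Apply (4) to each member, from just after its last selection to time $t+N$. For $j_t$, all other members contribute a step. For any other member $j$, the term with $l=j_t$ is zero. Thus
$$g_{j_t}(t+N)\ge a-2\varepsilon-O(q^T),\qquad g_j(t+N)\le(1-\delta/2)(a+2\varepsilon)+O(q^T).$$
So $j_t$ is the strict leader and $j_{t+N}=j_t$. By induction the order persists forever.

*Step 3: the limit.* By Lemma 13(ii), the run converges exponentially to an $N$-cycle and the steps converge. Let $r\in(0,1)$ be the limiting edge. A core point is misclassified exactly $k$ times per period, and its weight is bounded below because $v_t$ is bounded. So (2) gives (3), and $r=r_{k/N}$. The uniform vote has margin $1-2k/N$. ∎

### Proof of Theorem 10

We use the following theorem of Wagner [15, Theorem 4.6]. If the coordinates of a random $k$-subset of $\{1,\dots,N\}$ have nonpositive pairwise covariances under every tilt, then its support satisfies the basis exchange axiom.

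By Condition 1, the mistake sets of the points of $S$ are thus the bases of a matroid. By Condition 2, all mistake sets are independent, and the rank function is $\operatorname{rk}J=\max_i|M(i)\cap J|$. Condition 3 reads
$$\operatorname{rk}J>|J|/2\quad\text{or}\quad\operatorname{rk}J=k\qquad(J\ne\emptyset).\tag{6}$$
The uniform vote has positive margin, and Condition 1 excludes a perfect classifier, so our standing assumptions hold. Note that $w_t(i)\propto w_0(i)\exp\big(2\sum_{j\in M(i)}\beta_{t,j}\big)$.

*Step 1: the committee is $\mathcal H$.* Let $J$ be the committee. The coefficients outside $J$ are bounded, and those in $J$ tend to infinity.

Suppose that $\operatorname{rk}J<k$. The matroid greedy algorithm gives a basis $B$ that meets each set $J_c=\{j\in J:\beta_{t,j}>c\}$ in $\operatorname{rk}J_c$ elements. By (6),
$$\sum_{j\in B\cap J}\beta_{t,j}=\int_0^\infty\operatorname{rk}J_c\,dc\ \ge\ \frac12\sum_{j\in J}\beta_{t,j}.$$
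A point with mistake set $B$ then has $\beta_t\cdot\eta(i)\le O(1)$. This contradicts the decay of the loss, so $\operatorname{rk}J=k$.

Now suppose that some $l$ lies outside $J$. If $l\in M(i)$, then $M(i)\cap J$ is a proper subset of a basis contained in $J$. Comparison with a point having that basis as its mistake set shows that $w_t(i)\to0$. So the error of $l$ tends to $0$, contrary to Lemma 2.

*Step 2: all errors are at most $\frac12+o(1)$.* All coefficients tend to infinity, so Condition 2 gives $w_t-\mu^{\beta_t}\to0$. Under $\mu^{\beta_t}$, the edge of $j$ is $o(1)$ just after $j$ is selected. By (1) and Condition 1, it increases until $j$ is selected again.

*Step 3: $\max_j\beta_{t,j}-\min_j\beta_{t,j}$ is bounded.* Otherwise there are a subsequence and a proper nonempty set $J$ with
$$\min_{j\in J}\beta_{t,j}-\max_{l\notin J}\beta_{t,l}\to\infty.$$
In a basis $B$ with $|B\cap J|<\operatorname{rk}J$, some element outside $J$ can be exchanged for an element of $J$. The weight of the points with such a mistake set therefore tends to $0$. So the errors of the classifiers in $J$ sum to $\operatorname{rk}J+o(1)$.

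Step 2 now gives $\operatorname{rk}J\le|J|/2$, and (6) gives $\operatorname{rk}J=k$. The errors of the classifiers outside $J$ then tend to $0$, contrary to Lemma 2.

*Step 4: conclusion.* By Step 3, the limit vote is uniform, and modulo constant vectors the $\beta_t$ lie in a compact convex set. On that set the covariances in Condition 1 are uniformly negative. The weight outside $S$ tends to $0$ uniformly along late segments $[\beta_s,\beta_t]$. So $\nabla^-$ holds.

By Edmonds' theorem [5], a nonnegative vector with total $k$, whose sum over each set $J$ is at most $\operatorname{rk}J$, is a convex combination of indicator vectors of bases. By (6) this applies to $(k/N,\dots,k/N)$. Thus some weight vector gives every classifier the edge $1-2k/N$, and no vote has a larger margin.

Finally, consider two limit cycles with the same order. Both have the constant step $\operatorname{artanh}r_{k/N}$. After aligning phases, one is therefore the tilt of the other by a fixed vector $d$. On both cycles, $j$ has edge $0$ just after its selection. Integrating $G_j$ between these two states, as in Proposition 8, gives $d_j=\sum_{l\ne j}A_ld_l$ with positive $A_l$ of sum $1$. Taking $j$ with $d_j$ largest shows that $d$ is constant. So the cycles coincide. ∎

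### Proof of Theorem 11

The pattern $\eta=(yf_1,\dots,yf_N)$ is uniform on the $2^{N-1}$ sign vectors with at most $k$ negative entries. Given $\eta$, the label is a uniform sign. Hence $\mathbb E[yh\mid\eta]=\sum_{j\ge1}c_j\eta_j$ for each $h$ other than the $\pm f_j$.

By the Chernoff and Hoeffding bounds and a union bound, both of the following hold with probability at least $1-\tau$:

- Each pattern occurs between $(1-N^{-2})n2^{1-N}$ and $(1+N^{-2})n2^{1-N}$ times.
- On each pattern, the sample mean of each such $yh$ is within $\kappa/(2N)$ of $\sum_{j\ge1}c_j\eta_j$.

We first show that the $f_j$ have negative covariances under $w_0^\beta$ for all $\beta\in[0,\infty)^N$. Use the notation of (5), and put $E_m=e_0+\dots+e_m$ and $E_{-1}=0$. With exactly equal counts, the odds ratio would be $E_kE_{k-2}/E_{k-1}^2$. Newton's inequalities give $e_ke_{m-1}\le\frac mke_{k-1}e_m$ for $0\le m\le k$. Therefore
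$$E_{k-1}^2-E_kE_{k-2}=\sum_{m=0}^{k-1}(e_{k-1}e_m-e_ke_{m-1})\ \ge\ \frac{e_{k-1}E_{k-1}}{k}.$$
The $2k-1$ variables are all at least $1$, so $(m+1)e_{m+1}\ge(2k-1-m)e_m$. It follows that $e_0\le\dots\le e_{k-1}$, and hence $e_{k-1}\ge E_{k-1}/k$. With equal counts the odds ratio is thus at most $1-k^{-2}$. With the actual counts it is at most
$$(1-k^{-2})\Big(\frac{1+N^{-2}}{1-N^{-2}}\Big)^2\le\frac{1-k^{-2}}{1-4N^{-2}}<1.$$
The same comparison, applied to (5), verifies Condition 1 of Theorem 10 for $f_1,\dots,f_N$. Conditions 2 and 3 hold because every $k$-set occurs.

Each $f_j$ has initial edge at least $N^{-1}-N^{-2}>0$. Suppose that only the $f_j$ have been selected so far. By (1) their edges are all nonnegative, so no $-f_j$ has a positive edge. The largest of their edges, $r$, is at least $1/N$. The weights are constant on each pattern, so every remaining $h$ has edge at most
$$(1-\kappa)r+\kappa/(2N)<r.$$
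By induction only the $f_j$ are ever selected, and Theorem 10 applies.

To see that the margin is maximal in all of $\mathcal H$, give equal weight to the patterns with $k$ mistakes and spread it evenly within each. Every $f_j$ then has edge $1/N$. By the last display, no classifier has a larger edge. ∎

### Proof of Theorem 12

Write $\eta=yx$ for the pattern of a point, and put $\sigma=\|b\|_2$ and $\Lambda=\|b\|_1$. The pattern is uniform on $\{b\cdot\eta\ge1\}$. Let $\nu$ be the uniform distribution on the slice $\{b\cdot\eta=1\}$.

**Lemma 14.** *Fix $W$ and $R$, and let $N\to\infty$. Uniformly over admissible $b$, over $j\ne l$, and over $\|v\|_2\le R/\sqrt N$,*
$$\operatorname{Cov}_{\nu^v}(\eta_j,\eta_l)=-(1+o(1))\,b_jb_l/\sigma^2.$$
*Moreover $\mathbb E_\nu\eta_j=O_W(1/N)$, and the slice has probability $\Omega_W(N^{-1/2})$.*

*Proof.* Let $Z_m$ be independent signs with $\Pr(Z_m=\pm1)\propto e^{\mp v_m}$. Let $P$ and $\phi$ be the mass function and characteristic function of $Y=\sum_{m\ne j,l}b_mZ_m$. For signs $a,a'$,
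$$\nu^v(\eta_j=a,\ \eta_l=a')\ \propto\ e^{-v_ja-v_la'}P(1-b_ja-b_la').\tag{7}$$
These four arguments of $P$ have the parity of $Y$, since $\Lambda$ is odd. For every $z$ of that parity,
$$P(z)=\frac1\pi\int_{-\pi/2}^{\pi/2}\phi(\theta)e^{-\mathrm iz\theta}\,d\theta.$$

A factor of $\phi$ with $b_m=1$ has squared modulus $1-(1-\tanh^2v_m)\sin^2\theta$. There are at least $N/W-2$ such factors. So $|\phi(\theta)|\le e^{-cN\theta^2}$ on this interval, where $c=c(W)>0$. Also $\mathbb EY=O(1)$ and $\operatorname{Var}Y\sim\sigma^2$, so the central limit theorem gives $\phi(u/\sigma)\to e^{-u^2/2}$.

Let $\Delta$ and $\Delta'$ be forward differences with increments $2b_j$ and $2b_l$, and put $c_0=\sqrt{2/\pi}$. Substitute $\theta=u/\sigma$ and apply dominated convergence, along any sequence of admissible parameters. For bounded $z$ this gives
$$P(z)\sim\frac{c_0}{\sigma},\qquad\Delta P(z),\ \Delta'P(z)=o(\sigma^{-2}),\qquad\Delta\Delta'P(z)\sim-\frac{4c_0b_jb_l}{\sigma^3}.$$
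The middle estimate holds because $\int ue^{-u^2/2}du=0$. Now
$$P(z)P(z+2b_j+2b_l)-P(z+2b_j)P(z+2b_l)=P(z)\,\Delta\Delta'P(z)-\Delta P(z)\,\Delta'P(z).$$
Taking $z=1-b_j-b_l$ shows that the odds ratio in (7) is $1-(4+o(1))b_jb_l/\sigma^2$. All four probabilities tend to $\frac14$, so Remark 5 gives the covariance.

When $v=0$, the function $\phi$ is real and even, and we may replace $e^{-\mathrm iz\theta}$ by $\cos z\theta$. The first differences are then $O_W(\sigma^{-3})$, which gives $\mathbb E_\nu\eta_j=O_W(1/N)$. The estimate for $P$ gives the probability of the slice. ∎

*Step 1: the sample.* Choose $C_1=C_1(W)$ so that $|\mathbb E_\nu\eta_j|\le(C_1-1)/N$ for large $N$, and set $R=4W^2(C_1+5)$. Let $m$ be the number of sample points on the slice, and let $\mu$ be the uniform distribution on them. With probability at least $1-\tau/2$ we have $m=\Omega_W(n/\sqrt N)$. Given $m$, their patterns are independent with law $\nu$.

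Let $F$ be one of the monomials $1$, $\eta_j$, $\eta_j\eta_l$. The linear functions $v\cdot\eta$ with $\|v\|_1\le R$ have Rademacher complexity $O(R\sqrt{\log N/m})$, and the exponential is $e^R$-Lipschitz on $[-R,R]$. Symmetrization, contraction, and the bounded differences inequality [1] give, with probability at least $1-\tau/2$ and for all such $F$,
$$\sup_{\|v\|_1\le R}\big|\mathbb E_\mu Fe^{-v\cdot\eta}-\mathbb E_\nu Fe^{-v\cdot\eta}\big|=O_R\Big(\sqrt{\log(N/\tau)/m}\Big).$$
For $C$ large, the right side is an arbitrarily small multiple of $1/N$. The normalizing constants of these tilts are at least $e^{-R}$. Lemma 14 therefore yields $|\mathbb E_\mu\eta_j|\le C_1/N$ and
$$\operatorname{Cov}_{\mu^v}(\eta_j,\eta_l)\le-\frac{b_jb_l}{2\sigma^2}\qquad\text{for }j\ne l\text{ and }\|v\|_2\le R/\sqrt N.\tag{8}$$
Fix such a sample. The rest of the proof is deterministic, and its limits are taken as $t\to\infty$. By (8) no classifier is perfect, and clearly $\rho\ge1/\Lambda$.

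*Step 2: curvature.* Let $V$ be the space of vectors whose entries sum to $0$. For $v\in V$ put $\psi(v)=\log\mathbb E_\mu e^{-v\cdot\eta}$. This function is convex, and its Hessian is the covariance matrix $\Sigma$ under $\mu^v$, which satisfies $\Sigma b=0$. For $v$ in the ball of (8) and $u\in V$, Lagrange's identity gives
$$u^\top\Sigma u=\sum_{j<l}\frac{-\Sigma_{jl}}{b_jb_l}(u_jb_l-u_lb_j)^2\ \ge\ \frac12\Big(\|u\|_2^2-\frac{(u\cdot b)^2}{\sigma^2}\Big)\ \ge\ \frac{\|u\|_2^2}{2W^2}.$$
The last inequality uses $(u\cdot b)^2\le\|u\|_2^2(\sigma^2-\Lambda^2/N)$, which holds for $u\in V$.

We have $\psi(0)=0$, and the gradient at $0$ has norm at most $C_1/\sqrt N$. On the boundary of the ball, $\psi$ is therefore at least $(R^2/(4W^2)-C_1R)/N=5R/N$. By convexity,
$$\psi(v)\ge5\|v\|_2/\sqrt N\qquad\text{for }v\in V\text{ with }\|v\|_2\ge R/\sqrt N.\tag{9}$$
So $\psi$ attains a minimum on $V$. At the minimizer all coordinates have the same edge, and this edge is $1/\Lambda$ because $b\cdot\eta=1$ on the slice. Hence $\rho=1/\Lambda$, and $b/\Lambda$ has maximum margin.

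*Step 3: the run enters the ball and stays there.* Record a selection of a negated coordinate as a negative step, so that $\beta_t\in\mathbb R^N$. Write $\beta=sb+v$ with $v\in V$, so that $s=\sum_j\beta_j/\Lambda$. In the spirit of the margin analyses of [8, 10], define the convex potential
$$\Phi(\beta)=s+\log\Big(\frac1m\sum_{i=1}^ne^{-\beta\cdot\eta(i)}\Big).$$
Keeping only the points on the slice shows that $\Phi(\beta)\ge\psi(v)$. Thus $\Phi$ is bounded below. The loss decays exponentially, so $s_t$ grows at least linearly. In particular $\Phi(s_tb)\to0$.

Comparing power series gives $-\frac12\log(1-r^2)\ge\frac r2\operatorname{artanh}r$. Since $\Lambda\ge N$,
$$\Phi(\beta_{t+1})-\Phi(\beta_t)\le\alpha_t\Big(\frac1N-\frac{r_t}2\Big).$$
Call an iteration *small* if $r_t\le3/N$. A small iteration raises $\Phi$ by at most $1/N$. Any other iteration lowers it by at least $3/(2N^2)$. So there are infinitely many small iterations.

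At a small iteration all coordinate edges have absolute value at most $3/N$, because $\mathcal H$ is closed under negation. By convexity,
$$\psi(v_t)\le\Phi(\beta_t)\le\Phi(s_tb)-v_t\cdot\mathbb E_{w_t}\eta\le o(1)+3\|v_t\|_2/\sqrt N.$$
By (9), late small iterations have $\|v_t\|_2<R/\sqrt N$, and hence $\Phi(\beta_t)\le(3R+1)/N$. The potential decreases between small iterations. For all large $t$ we therefore have
$$\psi(v_t)\le\Phi(\beta_t)\le(3R+2)/N<5R/N.$$
By (9) again, $\|v_t\|_2<R/\sqrt N$ for all large $t$. Consequently $w_t=\mu^{v_t}+O(q^t)$ for some $q<1$.

*Step 4: negations are selected finitely often.* Put $\bar r_j=\mathbb E_{\mu^{v_t}}\eta_j$, so that $\sum_jb_j\bar r_j=1$. Let $Q_t=\sum_jb_j\max(\bar r_j,0)$, and take $t$ large.

If coordinate $j$ is selected, then $\bar r_j$ falls from $r_t+O(q^t)$ to $O(q^t)$. By (1) and (8) all other $\bar r_l$ rise, and their total $b$-weighted gain equals the $b$-weighted loss of $\bar r_j$. So $Q_{t+1}\le Q_t+O(q^t)$.

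If the negation of coordinate $j$ is selected, then $\bar r_j$ rises from a negative value to $O(q^t)$. Every other $\bar r_l$ falls by at least $\rho/(2\sigma^2)$, and one of them was at least $1/\Lambda=\rho$. So $Q_{t+1}\le Q_t-\rho/(2\sigma^2)+O(q^t)$. Since $Q_t\ge0$, this case occurs finitely often.

Finally, $\beta_t=s_tb+O(1)$ with $s_t\to\infty$. The committee therefore consists of all $N$ coordinates, and the limit vote is $b/\Lambda$. Condition $\nabla^-$ follows from (8) and the convexity of the ball. Theorem 9 gives the claims about cycles. For the majority function with $N$ below the threshold, apply Theorem 11 with $\kappa=1$ and enlarge the constant in the sample size. ∎

## Appendix B. Nonpositive correlation is not enough

The following example uses the product construction of Wang [16], with different factors.

**Proposition 15.** *There is a run on $25$ points and $8$ classifiers, from non-uniform initial weights, that does not converge to a cycle although its limit vote is uniform and distinct classifiers have nonpositive covariance under every tilt.*

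*Proof.* A factor has four hard points and one easy point. It has four classifiers, each wrong on a different single hard point. The data points are pairs of points from two factors, and each classifier looks only at its own factor. Start from a product weight vector. All its tilts are products, so covariances are negative within a factor and zero across factors.

In each factor, normalize the weight of the easy point to $1$. A selection replaces the lightest hard weight $z_m$ by
$$z_{m+4}=z_{m+1}+z_{m+2}+z_{m+3}+1,$$
with step $\frac12\log R_m$, where $R_m=z_{m+4}/z_m$. Let $\xi>1$ be the real root of $x^3=x^2+x+1$, and let $\zeta$ be a complex root, so that $|\zeta|<1$. For a small $\varepsilon>0$, start the two factors on the positive increasing solutions
$$z_m=\xi^m-\tfrac12,\qquad z_m'=z_m+\varepsilon\operatorname{Re}\zeta^m\qquad(m\ge0).$$
Then
$$R_m=\xi^4+\frac{\xi^4-1}{2z_m},\qquad R_m'-R_m=\frac{\varepsilon\operatorname{Re}\big(\zeta^m(\zeta^4-R_m)\big)}{z_m'}.$$
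The gaps $R_m-R_{m+1}$ are positive and of order $\xi^{-m}$, while $R_m'-R_m=O(\varepsilon\xi^{-m})$. So for small $\varepsilon$, each factor has moved exactly $m$ times after $2m$ iterations. All steps tend to $2\log\xi$, and the limit vote is uniform. The sign of $R_m'-R_m$ decides which factor moves at time $2m$.

No power $\zeta^p$ with $p\ge1$ is real. Otherwise the element $\xi^p$ of the cubic field $\mathbb Q(\xi)$ would have two equal conjugates. It would then be rational and equal to $\zeta^p$, which is impossible. So $\arg\zeta/\pi$ is irrational. Since $\zeta^4-R_m\to\zeta^4-\xi^4\ne0$, both signs occur infinitely often along every arithmetic progression of $m$.

Fix any period $p$, and let $m$ run through the multiples of $4p$. At time $2m+1$, the initially lightest hard point of the first factor has marginal weight $\frac12$ if that factor has just moved. Otherwise its marginal weight is at most $\frac14$. Both cases recur, so the weights do not converge to a $p$-cycle. ∎
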